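\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\wh}{\widehat}
\newcommand{\wb}{\overline}
\newcommand{\IoU}{\mathrm{IoU}}

\begin{document}

\title{A Short Consistency Proof for Binary Search over Unknown Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rasteh and Rangan proposed a linear-time binary search that estimates the frequency interval of a signal from non-coherent power measurements. Their main theorem states that the intersection over union of the estimated and true intervals tends to one almost surely. This paper gives a short, self-contained proof. When the signal-to-noise ratio is held at its fitted value, the log likelihood ratio is a sum over bins. It follows that deleting a long block of noise, or adding a long block of signal, improves the score, so no update leaves a boundary a full step from its true position. The argument needs no limiting likelihood function, and its only probabilistic tools are Chebyshev's inequality and the Borel--Cantelli lemma. It covers the joint limit in the number of bins and iterations, with an explicit rate, and it also shows that the number of misclassified bins is bounded in probability.
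\end{abstract}

\section{Introduction} \label{sec:intro}

\IEEEPARstart{A}{receiver} that shares spectrum with uncoordinated transmitters must often locate a signal without knowing its center frequency or its width. With $N$ frequency bins, there are about $N^2/2$ intervals to consider. Rasteh and Rangan \cite{rasteh} proposed a binary search that scores only $O(\log N)$ of them, after $O(N)$ preprocessing. The search starts from the whole band and adjusts the two boundaries greedily, halving the step at each iteration. Their main result \cite[Theorem~4]{rasteh} is that the intersection over union (IoU) of the estimate and the true interval tends to one almost surely, provided the signal-to-noise ratio (SNR) is fixed and the signal fills a fixed fraction of the band.

The proof in \cite[Appendix~D]{rasteh} first derives the large-$N$ limit of the score as a function of the two boundaries. It then bounds the piecewise partial derivatives of this limit to obtain a ``triangular maximum'' property. Finally, it compares the maximizers of the limiting and empirical scores, case by case, inside an induction over the iterations. We keep the induction and replace the three steps by a one-line inequality for the empirical score.

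The paper makes three contributions.
\begin{itemize}
\item \emph{A threshold rule}: Adding a block to an interval raises the score if the average power of the block is above an explicit threshold. Deleting a block raises the score if its average power is below the same threshold (Lemma~\ref{lem:threshold}).

\item \emph{A direct proof of consistency}: The score never decreases during the search, and this keeps the threshold between the noise level and the signal level. Consistency follows, with a rate (Theorem~\ref{thm:iou}). No result of \cite{rasteh} is used.

\item \emph{Bounded estimation error}: A single tolerance on the block averages serves for all iterations. As a by-product, the final estimate misclassifies only $O_P(1)$ bins (Proposition~\ref{prop:tight}).
\end{itemize}

\subsection*{Related Works}

The model, the algorithm and the consistency statement are due to \cite{rasteh}, as is the induction hypothesis that each boundary is within one step of the truth \cite[Lemma~9]{rasteh}. We know of no other proof of the theorem. Kim \emph{et al.} \cite{kim} extend the algorithm to several signals and evaluate it by simulation and experiment.

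The idea behind Lemma~\ref{lem:threshold} is known in the literature on scan statistics. Speakman \emph{et al.} \cite{speakman}, building on Neill \cite{neill}, use the additivity of exponential family scores at a fixed signal strength to optimize quickly over subsets. Holding the parameters fixed while a boundary is updated is also a device in change point estimation \cite{kaul,tatti}. Here it is only a tool of analysis, and the algorithm is unchanged. What we add is the observation that the monotonicity of the search controls the threshold from the first iteration on, even when the current interval is mostly noise.

Fast detection of an interval by multiscale methods was studied by Arias-Castro, Donoho and Huo \cite{arias}. Kov\'acs \emph{et al.} \cite{kovacs} prove localization rates for a different search with logarithmically many evaluations, in a Gaussian change point model.

\section{Problem Formulation} \label{sec:problem}

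We work in the setting of \cite[Section~V]{rasteh}. There are $N=2^M$ bins, and $[a,b)$ denotes the set of integers $n$ with $a\le n<b$. Fix an SNR $\gamma>0$ and constants $0<\alpha_0<\beta_0<1$. The signal occupies
\begin{equation}
 S^0=[a^0,b^0),\quad a^0=\lfloor\alpha_0N\rfloor,\quad b^0=\lfloor\beta_0N\rfloor .
\end{equation}
The powers $X_0,\ldots,X_{N-1}$ are independent exponential random variables, with mean $1+\gamma$ on $S^0$ and mean $1$ elsewhere. The problems for different $N$ are defined on one probability space and may depend on each other in any way. We usually omit $N$ from the notation.

\section{Likelihood Ratio} \label{sec:likelihood}

\subsection{Score of an Interval}

For a nonempty set $S$ of bins, put
\[
 \wb{X}_S=\frac1{|S|}\sum_{n\in S}X_n,\qquad
 \wb{X}_S^+=\max\{\wb{X}_S,1\}.
\]
The log likelihood ratio of mean power $y\ge1$ on $S$, against noise alone, is
\begin{equation} \label{eq:L}
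 L(S,y)=\sum_{n\in S}\Big[\Big(1-\frac1y\Big)X_n-\log y\Big].
\end{equation}
Its derivative in $y$ is $|S|(\wb{X}_S-y)/y^2$, so it is largest at $y=\wb{X}_S^+$. The maximum is the score used in \cite{rasteh}:
\begin{equation} \label{eq:J}
 J(S)=\max_{y\ge1}L(S,y)=|S|\,\varphi(\wb{X}_S^+),
\end{equation}
where $\varphi(x)=x-1-\log x$ is strictly increasing on $[1,\infty)$.

\subsection{Adding or Deleting a Block}

For $x>1$, define the threshold
\begin{equation} \label{eq:tau}
 \tau(x)=\frac{\log x}{1-1/x}.
\end{equation}
The inequalities $1-1/x<\log x<x-1$ give
\begin{equation} \label{eq:taubnd}
 1<\tau(x)<x .
\end{equation}

\begin{lemma} \label{lem:threshold}
Let $S$ and $B$ be nonempty sets of bins, with $x=\wb{X}_S>1$.
\begin{enumerate}
\item[(a)] If $B\cap S=\emptyset$ and $\wb{X}_B>\tau(x)$, then $J(S\cup B)>J(S)$.
\item[(b)] If $B\subsetneq S$ and $\wb{X}_B<\tau(x)$, then $J(S\setminus B)>J(S)$.
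\end{enumerate}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:threshold}.
\end{proof}

\section{Binary Search} \label{sec:search}

Let $\ell_t=N2^{-t}$ be the step in iteration $t$. Algorithm~\ref{alg:search} produces nonempty intervals
\[
 \wh{S}^{(t)}=[\wh{a}^{(t)},\wh{b}^{(t)}),\qquad t=0,\ldots,M,
\]
whose boundaries are multiples of $\ell_t$. Ties may be broken in any way. Leaving a boundary in place is always allowed, so no update decreases the score.

\begin{algorithm}
\caption{Binary Interval Estimation of \cite{rasteh}} \label{alg:search}
\begin{algorithmic}[1]
\State $\wh{a}^{(0)}\gets0$, $\wh{b}^{(0)}\gets N$
\For{$t=1,\ldots,M$}
 \State $\mathcal{A}\gets\{a\in\wh{a}^{(t-1)}+\{0,\pm\ell_t\}: 0\le a<\wh{b}^{(t-1)}\}$
 \State $\wh{a}^{(t)}\gets\arg\max_{a\in\mathcal{A}}J([a,\wh{b}^{(t-1)}))$
 \State $\mathcal{B}\gets\{b\in\wh{b}^{(t-1)}+\{0,\pm\ell_t\}: \wh{a}^{(t)}<b\le N\}$
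 \State $\wh{b}^{(t)}\gets\arg\max_{b\in\mathcal{B}}J([\wh{a}^{(t)},b))$
\EndFor
\end{algorithmic}
\end{algorithm}

This is the procedure specified in \cite[Section~IV-B and Algorithm~3]{rasteh}. Algorithm~2 of that paper implements it with running sums: the total power of a candidate is the current total, plus or minus that of the dyadic block which the boundary crosses.\footnote{Numbering follows the arXiv version of \cite{rasteh}. In agreement with its text and proof, we read its Algorithm~2 with two misprints corrected. A move to the right should use the block crossed, not the next block, and the right update should start from the total obtained after the left update.}

\section{Asymptotic Consistency of the Binary Search} \label{sec:consistency}

The accuracy after $t$ iterations is measured by
\begin{equation}
 \IoU^{(t)}_N=\frac{|\wh{S}^{(t)}\cap S^0|}{|\wh{S}^{(t)}\cup S^0|}.
\end{equation}

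\begin{theorem} \label{thm:iou}
In the model of Section~\ref{sec:problem}, almost surely, for all sufficiently large $N=2^M$ and all $0\le t\le M$,
\begin{equation} \label{eq:rate}
 1-\IoU^{(t)}_N\le\frac{8}{\beta_0-\alpha_0}\,2^{-\min\{t,\lfloor M/3\rfloor\}} .
\end{equation}
In particular,
\begin{equation} \label{eq:limit}
 \lim_{N,t\to\infty}\IoU^{(t)}_N=1\quad\text{almost surely.}
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:iou}.
\end{proof}

Statement \eqref{eq:limit} is \cite[Theorem~4]{rasteh}. The new proof also avoids two delicate points in the original. First, the slope bound of \cite[Lemma~8]{rasteh} degenerates as the overlap with $S^0$ tends to zero, whereas we need no slope bound. Second, the estimates of \cite{rasteh} take $N\to\infty$ with $t$ fixed, whereas \eqref{eq:rate} lets $N$ and $t\le M$ grow together in any manner. It therefore covers the final output $\wh{S}^{(M)}$.

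For that output, the same argument gives a finite-sample bound, which is not needed for Theorem~\ref{thm:iou}. We write $\triangle$ for the symmetric difference.

\begin{proposition} \label{prop:tight}
There is a constant $K$, depending only on $\gamma$ and $\beta_0-\alpha_0$, such that for $N\ge2/(\beta_0-\alpha_0)$ and $0\le k\le M$,
\begin{equation}
 \mathbb{P}\big(|\wh{S}^{(M)}\triangle S^0|\ge4\ell_k\big)\le K/\ell_k .
\end{equation}
Consequently, $1-\IoU^{(M)}_N=O_P(1/N)$.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:tight}.
\end{proof}

\section{Conclusion}

The consistency of the Rasteh--Rangan search rests on two facts: the log likelihood ratio is additive at a fixed SNR, and the score never decreases. The first gives a threshold rule for moving a boundary, and the second makes that threshold separate noise from signal. The exponential law enters the probability estimates only through its mean and variance. The results therefore hold for the same algorithm under any independent measurements with the same means and uniformly bounded variances, with $K$ then depending also on the variance bound.

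\appendices

\section{Proof of Lemma~\ref{lem:threshold}} \label{app:threshold}

Let $T=S\cup B$ in case (a) and $T=S\setminus B$ in case (b). By \eqref{eq:J}, $J(T)\ge L(T,x)$ and $J(S)=L(S,x)$. Subtracting, and using \eqref{eq:L} and \eqref{eq:tau}, we get
\[
 J(T)-J(S)\ge\pm|B|\Big(1-\frac1x\Big)\big(\wb{X}_B-\tau(x)\big)>0,
\]
with the plus sign in (a) and the minus sign in (b). \qed

\section{Proof of Theorem~\ref{thm:iou}} \label{app:iou}

\subsection{Typical Intervals}

Put $\rho=(\beta_0-\alpha_0)/2$ and assume $N\ge1/\rho$, so that $|S^0|\ge\rho N$. By \eqref{eq:taubnd}, the continuous function $\tau$ maps the compact interval $[1+\rho\gamma,1+\gamma]$ into the open interval $(1,1+\gamma)$. We can therefore fix $\epsilon\in(0,\rho\gamma)$, depending only on $\rho$ and $\gamma$, such that
\begin{equation} \label{eq:sep}
\begin{gathered}
 1+\epsilon<\tau(x)<1+\gamma-\epsilon\\
 \text{whenever}\quad 1+\rho\gamma-\epsilon\le x\le1+\gamma+\epsilon .
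\end{gathered}
\end{equation}

Call a nonempty interval $I\subseteq[0,N)$ \emph{typical} if $\wb{X}_I$ differs by at most $\epsilon$ from its mean $1+\gamma|I\cap S^0|/|I|$. Each $X_n$ has variance at most $(1+\gamma)^2$, so for fixed $I$, Chebyshev's inequality gives
\begin{equation} \label{eq:cheb}
 \mathbb{P}(I\text{ is not typical})\le\frac{C}{|I|},\qquad C=\frac{(1+\gamma)^2}{\epsilon^2}.
\end{equation}

\subsection{Location of the Boundaries}

The next lemma is deterministic.

\begin{lemma} \label{lem:loc}
Let $0\le k\le M$, and suppose that the intervals $[i\ell_k,(i+1)\ell_k)$, $0\le i<2^k$, are all typical. Then, for $0\le t\le k$,
\begin{equation} \label{eq:loc}
 |\wh{a}^{(t)}-a^0|<\ell_t,\qquad|\wh{b}^{(t)}-b^0|<\ell_t .
\end{equation}
\end{lemma}

\begin{proof}
The claim holds for $t=0$ because $S^0$ is nonempty. Let $1\le t\le k$ and assume it for $t-1$. Let $S=[a,b)$ be the interval selected by either update of iteration $t$, and put $x=\wb{X}_S$. The intervals $[0,N)$ and $S$, and the block $B$ below, are disjoint unions of intervals from the hypothesis. By averaging, they are typical.

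\emph{The threshold separates noise from signal.} Since $[0,N)$ is typical, its average power $x_0$ satisfies $x_0\ge1+\rho\gamma-\epsilon>1$. Since $|S|\le N$ and the score never decreases,
\[
 N\varphi(\wb{X}_S^+)\ge J(S)\ge J([0,N))=N\varphi(x_0).
\]
Hence $x\ge x_0$. Also $x\le1+\gamma+\epsilon$ because $S$ is typical, so \eqref{eq:sep} applies to $x$. In particular $x>\tau(x)>1+\epsilon$, so the typical interval $S$ must meet $S^0$. That is, $a<b^0$ and $a^0<b$.

\emph{A distant boundary can be improved.} Consider the left update, and suppose that $|a-a^0|\ge\ell_t$. Move $a$ by $\ell_t$ toward $a^0$, call the result $a'$, and let $B$ be the block of $\ell_t$ bins crossed.
\begin{itemize}
\item If $a<a^0$, then $a<a'\le a^0<b$. The move deletes a block of pure noise, and $\wb{X}_B\le1+\epsilon<\tau(x)$.
\item If $a>a^0$, then $a^0\le a'<a<b^0$. The move adds a block contained in $S^0$, and $\wb{X}_B\ge1+\gamma-\epsilon>\tau(x)$.
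\end{itemize}
Either way $0\le a'<b$, and Lemma~\ref{lem:threshold} gives $J([a',b))>J(S)$.

Now $a$ and $a^0$ are both at distance less than $2\ell_t$ from $\wh{a}^{(t-1)}$, the latter by the induction hypothesis. The same is true of $a'$, which lies between them. As $a'-\wh{a}^{(t-1)}$ is a multiple of $\ell_t$, it belongs to $\{0,\pm\ell_t\}$. Thus $a'$ was a candidate in the update, which contradicts the choice of $a$.

The right update is the mirror image. If $|b-b^0|\ge\ell_t$, one step toward $b^0$ gives a candidate $b'$ with $a<b^0\le b'<b$ or $a^0<b<b'\le b^0$. This step deletes noise or adds signal, and again raises the score.
\end{proof}

\subsection{Completion of the Proof}

The iterations after the $s$-th move each boundary by at most $\ell_{s+1}+\cdots+\ell_M<\ell_s$ in total. So if \eqref{eq:loc} holds at iteration $s$, then for all $s\le t\le M$,
\begin{equation} \label{eq:tail}
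 |\wh{S}^{(t)}\triangle S^0|\le|\wh{a}^{(t)}-a^0|+|\wh{b}^{(t)}-b^0|<4\ell_s .
\end{equation}

Take $k=\lfloor M/3\rfloor$. By \eqref{eq:cheb} and a union bound, the hypothesis of Lemma~\ref{lem:loc} fails with probability at most
\[
 2^kC/\ell_k=C\,2^{2k-M}\le C\,2^{-M/3}.
\]
This is summable in $M$. By the Borel--Cantelli lemma, almost surely the hypothesis holds for all large $M$. For such $M$ and any $t\le M$, apply \eqref{eq:tail} with $s=\min\{t,k\}$:
\[
 1-\IoU^{(t)}_N=\frac{|\wh{S}^{(t)}\triangle S^0|}{|\wh{S}^{(t)}\cup S^0|}
 \le\frac{4\ell_s}{\rho N}=\frac{8\cdot2^{-s}}{\beta_0-\alpha_0}.
\]
This is \eqref{eq:rate}, and \eqref{eq:limit} follows. \qed

\section{Proof of Proposition~\ref{prop:tight}} \label{app:tight}

Let $Q_t$ be the set of multiples of $\ell_t$ in $\{0,\ldots,N\}$ at distance less than $3\ell_t$ from $a^0$ or from $b^0$. Then $Q_0=\{0,N\}$ and $|Q_t|\le12$. So at most $66$ nonempty intervals have both boundaries in $Q_t$, and each has length at least $\ell_t$.

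Step $t$ of the induction in Lemma~\ref{lem:loc} uses typicality only for $[0,N)$, $S$ and $B$. Each boundary of $S$ starts iteration $t$ at distance less than $2\ell_t$ from its true value and moves by at most $\ell_t$, so it lies in $Q_t$. The boundaries of $B$ lie between a boundary of $S$ and its true value, so they are in $Q_t$ as well. Hence \eqref{eq:loc} holds at iteration $k$ provided that, for each $t\le k$, all nonempty intervals with boundaries in $Q_t$ are typical. By \eqref{eq:cheb}, this condition fails with probability at most
\[
 \sum_{t=0}^k\frac{66\,C}{\ell_t}<\frac{132\,C}{\ell_k}.
\]
Now \eqref{eq:tail}, with $s=k$ and $t=M$, gives the bound with $K=132\,C$. The last assertion follows by taking $\ell_k$ to be a large fixed power of two and using $|S^0|\ge\rho N$. \qed

\end{document}
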